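# Out-of-Order Double Greedy: Threshold Rules Cannot Beat 1/3 Against a Coin-Aware Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

Concurrency control lets the randomized double greedy algorithm run in parallel and keep its 1/2-approximation for non-negative submodular maximization. The protocol of Pan et al. is serializable, and it also fixes each transaction's place in the serial order before drawing its coin. We determine what serializability guarantees without this second property, when a scheduler sees the coins of pending transactions and chooses which one commits next.

We consider all rules that compare an element's coin with a threshold depending monotonically on its two marginal gains. No such rule guarantees more than 1/3 + ε once the number of threads reaches a constant depending only on ε. The deterministic rule attains 1/3, so the bound is tight. For the standard randomized rule, with no limit on the number of threads, the worst-case ratio lies between 3 − 2√2 ≈ 0.172 and 0.241. This is below the 1/4 guaranteed by a uniformly random set.

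## 1 Introduction

A common way to parallelize a learning algorithm is to treat its iterations as transactions. If every parallel execution is *serializable*, meaning equivalent to some serial execution, one expects the serial analysis to carry over. Pan, Jegelka, Gonzalez, Bradley and Jordan [1] took this approach to the double greedy algorithm of Buchbinder et al. [2]. Their protocol CC-2g is serializable and achieves the optimal expected ratio of 1/2 [1, Theorem 6.2].

CC-2g issues a ticket to each transaction and makes it wait until all earlier tickets have committed. It is tempting to remove this wait. The guarantee of [2] holds for every order of the elements, so any serializable protocol would seem to do. But that guarantee concerns orders chosen without knowledge of the upcoming coins, and a parallel system need not produce such an order. Even in CC-2g, the coin helps determine whether a transaction fails and must be recomputed, and so how long it takes.

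We ask how much can be lost when the order depends on the coins, and whether a different acceptance rule avoids the loss. The objective is fixed before any coin is drawn, each element keeps its coin, and every decision uses exact marginal gains. Our contributions are:

1. **A tight bound for all threshold rules.** A scheduler that sees pending coins holds every such rule to 1/3 + ε, using a number of threads independent of the input size. The coins may be correlated, and the threshold function may be retuned after every commit (Theorem 4.1).
2. **An example for the standard rule.** Such a scheduler can drive the rule used by CC-2g below 0.241 (Theorem 4.3).
3. **A guarantee that survives.** That rule retains a ratio of 3 − 2√2, even if the order is chosen after all coins are known (Theorem 4.4).

| Rule | Order fixed in advance | Coin-aware scheduler |
|---|---|---|
| Uniformly random set | 1/4 [3] | 1/4 |
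| Deterministic double greedy | 1/3 [2] | 1/3 |
| Randomized double greedy | 1/2 [1, 2] | **between 0.171 and 0.241** |
| Best threshold rule | at least 1/2 | **exactly 1/3** |

## 2 Submodular Maximization

Let $F:2^V\to\mathbb R_{\ge0}$ be submodular, with $V=\{1,\dots,N\}$ and $F^*=\max_S F(S)$. Double greedy starts from $A=\emptyset$ and $B=V$. To process an element $e$, it computes

$$\Delta_+(e)=F(A\cup e)-F(A),\qquad \Delta_-(e)=F(B\setminus e)-F(B).$$

It then either *accepts* $e$, adding it to $A$, or *rejects* $e$, removing it from $B$. Submodularity gives $\Delta_+(e)+\Delta_-(e)\ge0$. At the end $A=B$, and this set is returned.

**Definition 2.1.** A *threshold rule* consists of:

- coins $(u_e)_{e\in V}\in[0,1)^V$, with any joint distribution that does not depend on $F$;
- a function $p:\mathbb R^2\to[0,1]$, non-decreasing in its first argument and non-increasing in its second.

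The rule accepts $e$ if and only if $u_e<p(\Delta_+(e),\Delta_-(e))$. The function $p$ may be chosen anew after each decision, with full knowledge of $F$ and of the execution so far. The rule is *scale-invariant* if every $p$ it uses satisfies $p(ta,tb)=p(a,b)$ for $t>0$.

The randomized algorithm of [2], called Ser-2g in [1], uses independent uniform coins and

$$p(a,b)=\frac{[a]_+}{[a]_++b}\ \text{ if } b>0,\qquad p(a,b)=1\ \text{ if } b\le 0.$$

We call this the *standard rule*. Deterministic double greedy has $p(a,b)=\mathbf 1\{a\ge b\}$, and returns at least $F^*/3$ in every order [2]. A uniformly random set corresponds to independent uniform coins and $p\equiv1/2$.

## 3 OO-2g: Out-of-Order Double Greedy

Algorithm 1 describes the outcomes of a protocol with $P$ threads that validates every commit but lets pending transactions commit in any order. We omit speculative computation, which affects only the running time.

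**Algorithm 1: OO-2g**

```
1  A = ∅, B = V
2  while some element is uncommitted, the scheduler chooses one of:
3     start:  if fewer than P elements are pending, make the
              next element e pending and reveal its coin u_e
4     commit: pick a pending element e and, atomically,
5             compute Δ+(e), Δ−(e) from the current A and B
6             if u_e < p(Δ+(e), Δ−(e)) then A = A ∪ e
7             else B = B \ e
```

Every execution is serializable, since it equals the serial run in commit order with the same coins. The scheduler knows $F$, the past execution, the current $p$, and the coins revealed so far. It cannot see future coins or force a coin to be redrawn. This is the strong adversary of distributed computing [4].

The *out-of-order ratio* of a rule is the infimum of $E[F(A)]/F^*$ over all $N$, $F$, $P$ and schedulers.

## 4 Analysis

### 4.1 Approximation of general threshold rules

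**Theorem 4.1.** *For every $\varepsilon\in(0,1/2)$ there is a number $P_\varepsilon$ with the following property. For every $N\ge P_\varepsilon$ and every threshold rule, there are a non-negative submodular $F$ with $F^*>0$ and a scheduler using $P_\varepsilon$ threads such that OO-2g has*

$$E[F(A)]\le\left(\tfrac13+\varepsilon\right)F^*.$$

*The function $F$ is the cut function of a weighted directed graph with a fixed source and sink. One may take $P_\varepsilon=\exp(O(\varepsilon^{-2}\log\frac1\varepsilon))$ in general, and $P_\varepsilon=O(\varepsilon^{-4}\log\frac1\varepsilon)$ for scale-invariant rules.*

Together with the deterministic guarantee of [2], this determines the optimum.

**Corollary 4.2.** *The largest out-of-order ratio of a threshold rule is exactly $1/3$.*

The proof is in Appendix A. Its building block consists of two sets $X$ and $Y$, with arcs of total weight 1 from $X$ to $Y$ and weight slightly above 1/3 in the reverse direction. The optimum is $X$. Call it an *error* to reject an element of $X$ or to accept an element of $Y$. Once half of the elements are errors, the cut has value at most about 1/3.

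This level of error sustains itself. When half of the neighboring elements are errors, an element of $Y$ looks at least as attractive as an element of $X$, so any threshold rule errs about half the time. The difficulty is to reach this state. We arrange many blocks along a line and use the source and sink to imitate errors at its ends. We then show that the errors spread along the whole line.

### 4.2 Approximation of the standard rule

**Theorem 4.3.** *Let*

$$c_0=\frac23\int_0^\infty\frac{\exp(-t)}{2+t}\,dt=0.2408\ldots$$

*For every $\varepsilon>0$ there are a non-negative submodular $F$ with $F^*>0$ and a scheduler, using a number of threads that depends only on $\varepsilon$, such that OO-2g with the standard rule has $E[F(A)]\le(c_0+\varepsilon)F^*$.*

The scheduler cannot drive the ratio to zero, because few elements have extreme coins and $F$ is fixed before it is known which ones do.

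**Theorem 4.4.** *Let $A(\pi,u)$ be the output of the standard rule in order $\pi$ with coins $u$. For every non-negative submodular $F$,*

$$E_u\Big[\min_\pi F(A(\pi,u))\Big]\ge(3-2\sqrt2)\,F^*.$$

Appendices B and C contain the proofs.

**Example: redrawing coins.** Theorem 4.4 needs each element to keep its coin. Take $V=\{e,f\}$, with an arc $e\to f$ of weight 1 and an arc $f\to e$ of weight $w<1$. If $f$ goes first, it is accepted with probability $w/(1+w)$, and the final value is then at most $w$. Suppose the scheduler may abort $f$ up to $k$ times, and each retry draws a fresh coin. It then forces $E[F(A)]\le w+(1+w)^{-k-1}$, while $F^*=1$. With $w=2\ln k/k$, the ratio is $O(\log k/k)$.

## 5 Related Work

**Parallel double greedy.** The closest work is [1], whose guarantee for CC-2g is consistent with our results because its tickets precede its coins. Later algorithms achieve $1/2-\varepsilon$ in $\tilde O(1/\varepsilon)$ rounds of queries [5, 6], and in a constant expected number of rounds [7]. These algorithms control their own update schedule.

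**Limits of greedy rules.** Buchbinder et al. [2] show that 1/3 is tight for their deterministic rule. Huang and Borodin [8], building on Bar-Noy and Lampis [9], prove a bound of $2/(3\sqrt3)\approx0.385$ for deterministic online double-sided myopic algorithms. That class and ours are incomparable. Their algorithms need not be monotone in the marginals, while ours may be randomized and may know $F$.

**Adversaries that see coins.** Golab, Higham and Woelfel [4] showed that linearizability does not preserve the outcome distribution of a randomized algorithm. Our question is a quantitative counterpart for serializable optimization. Randomization is known not to help online algorithms against an adaptive offline adversary [10], but that adversary constructs the input as it goes, whereas ours only orders a fixed input. The adversary of Theorem 4.4 is analogous to the almighty adversary of online contention resolution [11].

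**Spatial coupling.** The idea of chaining copies of a system and seeding its boundary comes from coding theory [12, 13, 14]. Lemma A.3 is a threshold saturation statement of that kind, for which we give a direct proof.

## 6 Conclusion and Future Work

The guarantee of CC-2g cannot be extended to all serializable protocols. Against a coin-aware scheduler with enough threads, randomization gives threshold rules no advantage, and the standard rule is strictly worse than the deterministic one.

Our results do not say that waiting is necessary. The analysis of [2] applies whenever the next element's coin is uniform given the past decisions and that element's identity. Tickets ensure this, and so does drawing the coin inside the atomic commit. The exact out-of-order ratio of the standard rule remains open, as do the best ratios for few threads and for rules that are not monotone in the marginals.

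## A Proof of the bound for threshold rules

Let $m=\max\{10,\lceil4/\varepsilon\rceil\}$ and set

$$\eta=1/m,\qquad w=\tfrac13+\eta,\qquad\gamma=1+\eta,\qquad M=m^2,\qquad K=8m^2.$$

### A.1 The function and the scheduler

The ground set consists of blocks $X_z$ and $Y_z$ for $z\in[M]=\{1,\dots,M\}$. Each block is split into $K$ groups. Group $k$ has $n_k=n(m+1)^{K-k}m^k$ elements, each of weight $\lambda_k=1/(Kn_k)$, where $n$ is chosen in Lemma A.1. Thus every block has total weight 1, and $\lambda_{k+1}=\gamma\lambda_k$. The groups are needed only for rules that are not scale-invariant.

Let $P_\varepsilon$ be the total number of elements. Until the last step of the proof we take $N=P_\varepsilon$.

For $S\subseteq V$ and $z\in[M]$, let $x_z(S)$ be the weight of $X_z\setminus S$, and let $y_z(S)$ be the weight of $Y_z\cap S$. For integers $z\notin[M]$, put $x_z(S)=y_z(S)=1$. Let $W$ be the set of integer pairs $(z,z')$ with $|z-z'|\le m$ and at least one coordinate in $[M]$. Define

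$$H(x,y)=(1-x)(1-y)+wxy,\qquad F(S)=\frac1{2m+1}\sum_{(z,z')\in W}H\big(x_z(S),y_{z'}(S)\big).$$

A term with $z,z'\in[M]$ is a directed cut function. For each $e\in X_z$ and $f\in Y_{z'}$, it has an arc $e\to f$ weighted by the product of their weights, and a reverse arc $w$ times as heavy. The other terms equal $wy_{z'}(S)$ or $wx_z(S)$. They count arcs from $Y_{z'}$ to a sink that is never selected, or from an always selected source to $X_z$. Hence $F$ is non-negative and submodular.

The set $W$ has $(2m+1)M+m(m+1)$ pairs, of which $(2m+1)M-m(m+1)$ lie in $[M]^2$. Therefore

$$\frac{|W|}{2m+1}\le M+m,\qquad F^*\ge F\Big(\bigcup_zX_z\Big)\ge M-m.\tag{1}$$

An *error* is the rejection of an element of some $X_z$ or the acceptance of an element of some $Y_z$. The scheduler starts all elements and then runs two phases.

1. While some pending element would be an error if committed now, commit one such element.
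2. Commit the remaining elements in index order.

### A.2 The state after the first phase

We assign the labels $1,\dots,N$ to the vertices uniformly at random. The coin distribution does not depend on $F$, so this labeling is independent of the coins.

Let $G(t)$ be the fraction of all coins that are less than $t$. Call the coins *balanced* if, for every group and every $t$, the fraction of the group's coins below $t$ is within $\eta/8$ of $G(t)$.

**Lemma A.1.** *For some $n=O(m^2\log m)$, the coins are balanced with probability at least $1-\eta$.*

*Proof.* Condition on the coins and sort the labels by coin value, breaking ties arbitrarily. Each set $\{e:u_e<t\}$ is a prefix of this list. Each group is a uniformly random subset of the list, of size at least $n$.

Hoeffding's inequality holds for sampling without replacement [15]. So a fixed prefix occupies the same fraction of a fixed group as of the whole list, up to $\eta/32$, except with probability at most $2\exp(-n\eta^2/512)$.

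Apply this to all $2MK$ groups and to the prefixes of lengths $\lceil jN/(32m)\rceil$ for $0\le j\le32m$. For a suitable $n=O(m^2\log m)$ with $n\ge32m$, the total failure probability is at most $\eta$. Consecutive prefixes in this family differ by at most a fraction $\eta/16$ of the list. Every prefix lies between two consecutive ones, so its discrepancy is at most $\eta/32+\eta/16<\eta/8$. ∎

Now let $A$, $B$ and $p$ be the two sets and the threshold function at the end of phase 1. Write $x_z=x_z(B)$ and $y_z=y_z(A)$. For $z\in[M]$, these are the weights of the errors in $X_z$ and $Y_z$. Define

$$\bar x_z=\frac1{2m+1}\sum_{|d|\le m}x_{z+d},\qquad\bar y_z=\frac1{2m+1}\sum_{|d|\le m}y_{z+d}.$$

Only errors have been committed, so $x_z(A)=y_z(B)=1$ for all $z$. Also $\partial_yH=(1+w)x-1$ and $\partial_xH=(1+w)y-1$. A pending element in group $k$ therefore has

$$(\Delta_+,\Delta_-)=\begin{cases}\lambda_k\,\big(w,\ 1-(1+w)\bar x_z\big)&\text{if it lies in }Y_z,\\[2pt]\lambda_k\,\big(1-(1+w)\bar y_z,\ w\big)&\text{if it lies in }X_z.\end{cases}\tag{2}$$

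**Lemma A.2.** *If the coins are balanced, then for all $z,z'\in[M]$,*

$$\bar x_z+\bar y_{z'}\ge1-\eta\quad\Longrightarrow\quad y_z+x_{z'}\ge1-\eta/2.\tag{3}$$

*Proof.* Put $b=1-(1+w)\bar x_z$ and $a=1-(1+w)\bar y_{z'}$.

Consider an element in group $k$ of $Y_z$ whose coin is below $p(\lambda_kw,\lambda_kb)$. By (2), it would be accepted if it were pending. Phase 1 has ended, so it has already been committed, necessarily as an error. The same holds for an element in group $k$ of $X_{z'}$ whose coin is at least $p(\lambda_ka,\lambda_kw)$. By balance,

$$\begin{aligned}y_z&\ge\frac1K\sum_{k=1}^KG\big(p(\lambda_kw,\lambda_kb)\big)-\frac\eta8,\\ x_{z'}&\ge\frac1K\sum_{k=1}^K\Big[1-G\big(p(\lambda_ka,\lambda_kw)\big)\Big]-\frac\eta8.\end{aligned}\tag{4}$$

The hypothesis of (3) gives $a+b\le\frac23+\frac\eta3+\eta^2$. Since $\eta\le1/10$, it follows that $\gamma(a+b)\le2w$. We claim that some integer $j$ with $|j|\le2m$ satisfies

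$$b\le\gamma^jw\qquad\text{and}\qquad\gamma^ja\le w.\tag{5}$$

**Case 1:** $a,b\le w$. Take $j=0$.

**Case 2:** $b>w$. Take the least $j$ with $b\le\gamma^jw$. Then $1\le j\le2m$, because $b/w<3<\gamma^{2m}$. If $a\le0$, the second inequality is immediate. Otherwise, by minimality of $j$,

$$\gamma^ja\le\frac{\gamma ab}w\le\frac{\gamma(a+b)^2}{4w}\le w.$$

**Case 3:** $a>w$. Apply Case 2 with $a$ and $b$ exchanged, and negate $j$.

Whenever $k$ and $k+j$ both lie in $[K]$, (5) and the monotonicity of $p$ give

$$p(\lambda_kw,\lambda_kb)\ge p(\lambda_{k+j}a,\lambda_{k+j}w).$$

So term $k$ of the first sum in (4) and term $k+j$ of the second add up to at least 1. There are at least $K-2m$ such pairs, and all other terms are non-negative. Hence $y_z+x_{z'}\ge1-2m/K-\eta/4=1-\eta/2$. ∎

For a scale-invariant rule, (5) gives $p(w,b)\ge p(\gamma^ja,\gamma^jw)=p(a,w)$ directly. The lemma then holds with a single group of $n$ elements in each block, so that $P_\varepsilon=2Mn=O(m^4\log m)$.

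### A.3 Errors spread along the line

**Lemma A.3.** *Let $x,y:\mathbb Z\to[0,1]$ equal 1 outside $[M]$ and satisfy (3) for all $z,z'\in[M]$. Then $\min_zx_z+\min_zy_z\ge1-\eta/2$.*

*Proof.* Write $x_*$ and $y_*$ for the minima, and let $\sigma=1-\eta/2$. Suppose that $x_*+y_*<\sigma$. The interval $I=(y_*,\sigma-x_*)$ then has length $\ell=\sigma-x_*-y_*\in(0,1)$. For $t\in I$, define

$$\alpha(t)=\min\{z:y_z<t\},\qquad\beta(t)=\min\{z:x_z<\sigma-t\}.$$

Both exist and lie in $[M]$, since $y_*<t<1$ and $x_*<\sigma-t<1$. As $y_{\alpha(t)}+x_{\beta(t)}<\sigma$, the contrapositive of (3) gives

$$\bar x_{\alpha(t)}+\bar y_{\beta(t)}<1-\eta\qquad\text{for all }t\in I.\tag{6}$$

If $z<\alpha(t)$ then $t\in(y_*,y_z]$. If $z<\beta(r)$ then $\sigma-r\in(x_*,x_z]$. Thus, for every integer $z$,

$$y_z\ge y_*+\int_I\mathbf 1\{z<\alpha(t)\}\,dt,\qquad x_z\ge x_*+\int_I\mathbf 1\{z<\beta(r)\}\,dr.$$

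Let $d$ be uniform on $\{-m,\dots,m\}$. Averaging over windows and integrating,

$$\begin{aligned}\int_I\bar x_{\alpha(t)}\,dt+\int_I\bar y_{\beta(r)}\,dr\ \ge\ &\ell(x_*+y_*)\\&+\int_I\!\int_I\Big(\Pr[\alpha(t)+d<\beta(r)]+\Pr[\beta(r)+d<\alpha(t)]\Big)\,dt\,dr.\end{aligned}$$

Since $d$ and $-d$ have the same distribution, the integrand equals $\Pr[d\ne\beta(r)-\alpha(t)]$, which is at least $1-\frac1{2m+1}$. Dividing by $\ell$, the average over $I$ of the left side of (6) is at least

$$x_*+y_*+\ell-\frac\ell{2m+1}\ \ge\ \sigma-\frac1{2m+1}\ >\ 1-\eta.$$

This contradicts (6). ∎

### A.4 Proof of Theorem 4.1

We first bound $H$. If $x+y\ge1$, then $s=2-x-y$ lies in $[0,1]$, and $(1-x)(1-y)\le s^2/4\le s/4$. Hence

$$H(x,y)=w-ws+(1+w)(1-x)(1-y)\le w-\tfrac s4(3w-1)\le w.$$

Since $|\partial_xH|\le1$, we get $H(x,y)\le w+\eta/2$ whenever $x+y\ge1-\eta/2$.

Suppose the coins are balanced, and let $S$ be the final output. Phase 2 cannot undo an error, so $x_z(S)\ge x_z$ and $y_z(S)\ge y_z$. By Lemmas A.2 and A.3, every value of $H$ in the sum defining $F(S)$ is at most $w+\eta/2$. Using (1),

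$$\frac{F(S)}{F^*}\le\Big(\frac13+\frac{3\eta}2\Big)\frac{1+\eta}{1-\eta}\le\frac13+3\eta.$$

By Lemma A.1, $E[F(S)]\le(\frac13+4\eta)F^*\le(\frac13+\varepsilon)F^*$. This expectation includes the random labeling, so some fixed labeling satisfies the same bound.

For larger $N$, sum $\lfloor N/P_\varepsilon\rfloor$ disjoint copies of $F$ on consecutive ranges of labels, and pad with isolated vertices. Label each copy at random within its range. The scheduler finishes one copy before starting the next. Marginals in one copy do not depend on the others, and the argument above allows any threshold function $p$. The bound therefore holds for each copy, and hence for the sum. ∎

## B Proof of the upper bound for the standard rule

Define $g:[0,1]\to[0,1]$ by $g(1)=0$ and

$$g(s)=\begin{cases}1-\frac43s,&0\le s\le\frac12,\\[2pt]\frac13\exp\big(2-\frac1{1-s}\big),&\frac12\le s<1.\end{cases}$$

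Let $\kappa=-g'$. It equals $4/3$ on $[0,\frac12]$. On $[\frac12,1)$ it equals $\frac13t^2\exp(2-t)$, where $t=1/(1-s)\ge2$. So $\kappa$ is continuous, non-negative and non-increasing, with $\kappa(1)=0$. Moreover,

$$g(s)\le(1-s)^2\kappa(s).\tag{7}$$

Indeed, the right side exceeds the left by $(1-2s)^2/3$ for $s\le\frac12$, and the two sides agree for $s\ge\frac12$.

Substituting $t=1/(1-s)$ and integrating by parts gives

$$1-2\int_0^1g(s)\,ds=\frac13-\frac23\int_2^\infty\frac{\exp(2-t)}{t^2}\,dt=c_0.$$

The inequality $c_0<1/4$ needs no numerics. By convexity $g(s)\ge[1-\frac43s]_+$, strictly on $(\frac12,1)$, so $\int_0^1g>3/8$.

Fix $\eta\in(0,\frac12]$. Let $V=X\cup Y$ with $|X|=|Y|=n$, and in this appendix set

$$H(x,y)=1-x-y+\eta xy+\int_0^x\!\!\int_0^y\kappa(\min\{s,t\})\,dt\,ds,\qquad F(S)=H\Big(\frac{|X\setminus S|}n,\frac{|Y\cap S|}n\Big).$$

**Lemma B.1.** *$F$ is non-negative and submodular, $F^*\ge1$, and $H(1,1)=c_0+\eta$.*

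*Proof.* The function $H$ is symmetric, and

$$\partial_yH(x,y)=-1+\eta x+\int_0^x\kappa(\min\{s,y\})\,ds\tag{8}$$

is non-decreasing in $x$ and non-increasing in $y$. Enlarging $S$ lowers $x$ and raises $y$. It therefore cannot increase $\partial_yH$ or $-\partial_xH$, whose integrals over intervals of length $1/n$ are the marginal gains. This proves submodularity.

At the corners, $F(X)=H(0,0)=1$ and $H(1,0)=H(0,1)=0$. Also

$$H(1,1)=\eta-1+2\int_0^1(1-s)\kappa(s)\,ds=\eta+1-2\int_0^1g(s)\,ds=c_0+\eta.$$

Since $H$ is concave in each variable and non-negative at the corners, it is non-negative on $[0,1]^2$. ∎

**Proof of Theorem 4.3.** Use the two-phase scheduler of Appendix A.1 with $2n$ threads. For large $n$, with probability at least $1-\eta$, the empirical distribution functions of the coins in $X$ and in $Y$ are both within $\eta^2/4$ of the uniform one. Assume this event.

Let $x$ and $y$ be the fractions of $X$ and $Y$ committed in phase 1. We show that $\min\{x,y\}\ge1-\eta$.

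Suppose that $y\le x$ and $y<1$, and put $a=(1-y)\kappa(y)-g(y)$. By (7), $(1-y)a\ge y\,g(y)$, and in particular $a\ge0$. By (8),

$$\partial_yH(1,y)=a+\eta,\qquad-\partial_yH(x,1)=g(x)-\eta x\le g(y).$$

The function $\partial_yH$ is uniformly continuous and non-increasing in its second argument. So for $n$ large enough, depending only on $\eta$, every pending element of $Y$ has $n\Delta_+\ge a+\eta/2$ and $n\Delta_-\le g(y)$. Since $a+g(y)\le4/3$, their common threshold $p$ satisfies

$$p-y\ge\frac{(1-y)(a+\eta/2)-y\,g(y)}{a+g(y)+\eta/2}\ge\frac{(1-y)\eta}4.$$

Phase 1 has ended, so every element of $Y$ with coin below $p$ has been committed. Thus $y\ge p-\eta^2/4$, which gives $y\ge1-\eta$.

If instead $x\le y$ and $x<1$, the same computation applies to $X$, with $\Delta_+$ and $\Delta_-$ exchanged and $1-p$ in place of $p$. It gives $x\ge1-\eta$.

Phase 2 can only increase the two error fractions. By (8) and symmetry, both partial derivatives of $H$ are at most 1 in absolute value. The output therefore has value at most $H(1,1)+2\eta=c_0+3\eta$. Including the excluded event, $E[F(A)]\le(c_0+4\eta)F^*$. Taking $\eta\le\varepsilon/4$ completes the proof. ∎

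## C Proof of the lower bound for the standard rule

Fix coins $u\in(0,1)^V$ and any order. Let $A$ be the output, and let $\Delta_\pm(e)$ be the marginals of $e$ when it is processed. Write $r_e=u_e/(1-u_e)$. The standard rule and $\Delta_++\Delta_-\ge0$ imply

$$\begin{aligned}e\in A&\implies\Delta_+(e)\ge0\ \text{ and }\ \Delta_-(e)\le\Delta_+(e)/r_e,\\ e\notin A&\implies\Delta_-(e)\ge0\ \text{ and }\ \Delta_+(e)\le r_e\,\Delta_-(e).\end{aligned}\tag{9}$$

By telescoping and non-negativity,

$$\sum_{e\in A}\Delta_+(e)\le F(A),\qquad\sum_{e\notin A}\Delta_-(e)\le F(A).\tag{10}$$

The next lemma applies the hybrid argument of [2] to an arbitrary set.

**Lemma C.1.** *For every $T\subseteq V$,*

$$F(T)\le F(A)+\sum_{e\in A\setminus T}\Delta_-(e)+\sum_{e\in T\setminus A}\Delta_+(e).$$

*Proof.* Let $A^i,B^i$ be the sets after $i$ decisions, and put $T^i=(T\cup A^i)\cap B^i$. Then $T^0=T$ and $T^N=A$.

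If step $i$ accepts $e\notin T$, then $T^i=T^{i-1}\cup e\subseteq B^{i-1}$. Submodularity gives $F(T^{i-1})-F(T^i)\le\Delta_-(e)$.

If step $i$ rejects $e\in T$, then $T^i=T^{i-1}\setminus e\supseteq A^{i-1}$. Submodularity gives $F(T^{i-1})-F(T^i)\le\Delta_+(e)$.

Otherwise $T^i=T^{i-1}$. Summing over $i$ proves the lemma. ∎

**Proof of Theorem 4.4.** Let $O$ be an optimal set. We compare $A$ with a set that concedes the elements whose coins strongly favor the wrong decision:

$$T_s=\{e\in O:u_e\le1-s\}\cup\{e\notin O:u_e<s\}.$$

Let $\theta=1/\sqrt2$. Draw $s$ independently of the coins, with

$$\Pr[s\le t]=\min\Big\{1,\frac{\theta t}{1-t}\Big\}.$$

Its density is $\theta/(1-t)^2$ on $[0,1/(1+\theta)]$.

For fixed coins, we claim that every element satisfies

$$\Pr_s[e\notin T_s]\le\theta r_e,\qquad\Pr_s[e\in T_s]\le\theta/r_e.\tag{11}$$

For $e\notin O$, these probabilities are $\min\{1,\theta r_e\}$ and $[1-\theta r_e]_+$. For $e\in O$, they are $[1-\theta/r_e]_+$ and $\min\{1,\theta/r_e\}$. In both cases (11) follows from $\theta(r_e+1/r_e)\ge2\theta\ge1$.

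Apply Lemma C.1 to $T_s$ and average over $s$. By (9), (11) and (10),

$$E_s[F(T_s)]\le F(A)+\theta\sum_{e\in A}\Delta_+(e)+\theta\sum_{e\notin A}\Delta_-(e)\le(1+2\theta)F(A).$$

The left side does not depend on the order, so this holds for the order that minimizes $F(A)$.

Now fix $s$ and average over the coins. We use the sampling lemma of [3, Lemma 2.3]. If a random set $R$ contains each element of $O$ with probability $q$ and each other element with probability $q'$, all independently, then

$$E[F(R)]\ge(1-q)(1-q')F(\emptyset)+q(1-q')F(O)+(1-q)q'F(V\setminus O)+qq'F(V).$$

With $q=1-s$ and $q'=s$, this gives $E_u[F(T_s)]\ge(1-s)^2F^*$. Finally, $E[(1-s)^2]=\theta/(1+\theta)$. Therefore

$$E_u\Big[\min_\pi F(A(\pi,u))\Big]\ge\frac{\theta}{(1+\theta)(1+2\theta)}\,F^*=(3-2\sqrt2)\,F^*.\qquad∎$$
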